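# Exponential and nearly exponential complexity of parametric 0–1 and knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carstensen constructed parametric cost 0–1 programs and knapsack problems with $d$ variables and $2^{\Theta(\sqrt d)}$ breakpoints. We construct knapsack problems with $d$ items, one inequality constraint and positive data that have $2^{\Omega(d/2^{\log^* d})}$ breakpoints, where $\log^*$ is the iterated logarithm. The exponent is optimal up to the factor $O(2^{\log^* d})$. When polynomially many constraints are allowed, we obtain $2^{(1/3-\varepsilon)d}$ breakpoints for every fixed $\varepsilon>0$ and all large $d$. Both families can be generated in polynomial time.

*Key words:* Parametric Programming, 0–1 Programming, Knapsack Problem, Shadows of Polytopes, Complexity.

## 1. Introduction

A parametric cost 0–1 program in $d$ variables has the optimal cost curve
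$$f(\lambda)=\min\{(c+\lambda c^*)z:\ Az\ge \beta,\ z\in\{0,1\}^d\}.$$
Its *breakpoints* are the values of $\lambda$ at which the slope changes. There are fewer than $2^d$ of them, and we ask how closely this bound can be approached. We are especially interested in the knapsack problem, which has a single constraint and is written as a maximization.

Carstensen [1, Theorem 3] obtained $2^n-1$ breakpoints with $n(n+1)/2$ variables and $\Theta(n^2)$ constraints. She deduced the same number of breakpoints for equality-constrained programs and for knapsack problems with $(9n^2-7n)/2$ variables [1, Corollaries 1–3]. She then asked whether $a^d$ breakpoints can occur with $d$ variables, for some $a>1$. Her paper also treats minimum cost flows. There the networks of Disser and Skutella [2] give a bound exponential in the number of arcs, and we do not consider flows further.

If the feasible set may be any subset of $\{0,1\}^d$, her question is answered by Kortenkamp, Richter-Gebert, Sarangarajan and Ziegler [6]. Writing the points $(x,x^2)$ in binary gives a 0–1 polytope with a planar projection that has on the order of $2^{d/3}$ vertices. See [5, 9] for related examples. That construction lists the feasible points, however. It supplies neither a short system of constraints nor a knapsack problem. For the knapsack problem, the best published bound we know is still Carstensen's; it is the one used, for instance, in [11]. For background on the parametric problem see [4, 8].

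We reach $2^n-1$ breakpoints with the following numbers of variables. Logarithms are to base 2, $\log^{(j)}$ is the $j$-fold iterate of the logarithm, and $\log^* n$ is the least $j$ with $\log^{(j)}n\le1$.

| Problem | Variables in [1] | Variables here |
|---|---|---|
| 0–1 program, polynomially many constraints | $n(n+1)/2$ | $(3+\varepsilon)n$, for fixed $\varepsilon>0$ and large $n$ |
| 0–1 program, equality constraints | $(9n^2-7n)/2$ | $O(n\,2^{\log^* n})$ |
| Knapsack problem | $(9n^2-7n)/2$ | $O(n\,2^{\log^* n})$ |

The first line answers Carstensen's question with programs of polynomial size, for every $a<2^{1/3}$. It approaches, but does not exceed, the rate of [6] for unrestricted sets. The other two lines fall short of a linear number of variables by the factor $2^{\log^* n}$.

As in [1, 6], our feasible solutions project onto a parabola. The task is therefore to force the relation $y=x^2$ with few 0–1 variables. A routine method is to simulate a multiplication circuit gate by gate, which uses $O(n\log n\log\log n)$ variables with the circuits of [13]. We avoid circuits by using the fact that one linear equation can reduce an $n$-bit number modulo a prime at the price of $O(\log n)$ carry bits. The relation $y=x^2$ can then be checked one prime at a time.

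Multiplication by residues is classical [12], and its recursive use is a known source of iterated-logarithm factors; compare [7]. The final passage from equations to a knapsack problem follows [1, 10].

Section 2 gives the programs of polynomial size, and Section 3 the knapsack problems.

## 2. 0–1 programming

We first reduce the problem to squaring.

**Lemma 1.** *Let $F\subseteq\{0,1\}^d$, and let $X,Y$ be linear forms such that*
$$\{(X(z),Y(z)):z\in F\}=\{(x,x^2):x=0,1,\dots,2^n-1\}.$$
*Then $f(\lambda)=\min_{z\in F}\,(Y(z)-\lambda X(z))$ has exactly $2^n-1$ breakpoints, namely $1,3,\dots,2^{n+1}-3$.*

**Proof.** Since $x^2-\lambda x=(x-\lambda/2)^2-\lambda^2/4$, the minimum is attained at the admissible integer $x$ nearest to $\lambda/2$. The slope thus changes from $-x$ to $-x-1$ at $\lambda=2x+1$, for $0\le x\le 2^n-2$, and nowhere else. ∎

Next we choose the moduli.

**Lemma 2.** *For all sufficiently large $n$ and every integer $b\ge\log n+2$, the interval $(2^{b-1},2^b)$ contains at least*
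$$k=\left\lceil\frac{2n+1}{b-1}\right\rceil$$
*primes. The product of any $k$ of them exceeds $2\cdot4^n$.*

**Proof.** By the prime number theorem, the number of primes in the interval is asymptotic to $2^{b-1}/((b-1)\ln2)$ as $b\to\infty$. For large $n$ it is therefore at least
$$\frac54\cdot\frac{2^{b-1}}{b-1}\ge\frac{2n+1}{b-1},$$
and, being an integer, at least $k$. A product of $k$ such primes exceeds $2^{(b-1)k}\ge2^{2n+1}$. ∎

A *register* $z$ of length $m$ is a list of 0–1 variables $z_0,\dots,z_{m-1}$. In formulas it stands for the linear form $\sum_i2^iz_i$. For an odd prime $p$ we define a second linear form
$$\langle z\rangle_p=\sum_{i=0}^{m-1}(2^i\bmod p)\,z_i .$$
All its coefficients are nonzero, and
$$\langle z\rangle_p\equiv z\pmod p,\qquad 0\le\langle z\rangle_p<mp. \tag{1}$$
For a list $a$ of 0–1 variables and a fixed 0–1 word $\gamma$ of the same length, put
$$\delta_\gamma(a)=\sum_{i:\gamma_i=0}a_i+\sum_{i:\gamma_i=1}(1-a_i).$$
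This affine function is zero when $a=\gamma$ and at least one otherwise.

**Definition.** Let $n,b,k$ be as in Lemma 2. Choose $k$ primes from the interval, and let $M$ be their product. Below, $p$ ranges over these primes.

For $0\le r<p$, define a *code word* $\gamma_p(r)$ of length $b+1$. Its first $b$ bits represent the integer $v\in[0,p)$ with
$$(M/p)\,v\equiv r^2\pmod p.$$
Its last bit is 1 exactly when $r>p/2$. A square modulo $p$ determines its root up to sign, so different values of $r$ have different code words.

The program $Q(n,b)$ has the following variables:

- a register $x$ of length $n$ and a register $q$ of length $\lceil\log k\rceil$;
- for each $p$, a register $u_p$ of length $\lceil\log n\rceil$;
- for each $p$, a list $a_p$ of $b+1$ variables, the first $b$ of which form a register $v_p$.

Its objective is to minimize $Y-\lambda x$, where
$$Y=\sum_p(M/p)\,v_p-Mq .$$
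With $D=2k2^b$, its constraints are
$$\delta_\gamma(a_p)\ge1\qquad\text{for each $p$ and each word $\gamma$ that is not a code word for $p$}, \tag{2}$$
$$\bigl|\langle x\rangle_p-pu_p-r\bigr|\le2np\;\delta_{\gamma_p(r)}(a_p)\qquad\text{for each $p$ and }0\le r<p, \tag{3}$$
$$0\le\sum_p\lceil D/p\rceil\,v_p-Dq\le D-1. \tag{4}$$
Each constraint (3) is a pair of linear inequalities.

The saving in variables comes from using $a_p$ twice. It represents a part of $Y$ linearly, and it identifies the residue of $x$, which therefore needs no register of its own.

**Lemma 3.** *The pairs $(x,Y)$ attained by feasible solutions of $Q(n,b)$ are exactly the pairs $(x,x^2)$ with $x=0,1,\dots,2^n-1$.*

**Proof.** We begin with the meaning of (4). Let $Z$ be its middle expression, which is an integer. Since $0\le v_p<2^b$,
$$0\le Z-DY/M<k2^b=D/2 .$$
Suppose that $Y=x^2+jM$ for an integer $j$. Lemma 2 gives $0\le x^2<M/2$, and hence $jD\le Z<(j+1)D$. Thus
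$$\text{if } Y\equiv x^2\pmod M,\text{ then (4) holds if and only if } Y=x^2. \tag{5}$$

Take a feasible solution. For each $p$, constraint (2) gives $a_p=\gamma_p(r)$ for some $r$. Constraint (3) for this $r$, together with (1), gives $x\equiv r\pmod p$. Therefore
$$Y\equiv(M/p)v_p\equiv r^2\equiv x^2\pmod p.$$
It follows that $Y\equiv x^2\pmod M$, and (5) gives $Y=x^2$.

Conversely, let $0\le x<2^n$. Put
$$r_p=x\bmod p,\qquad a_p=\gamma_p(r_p),\qquad u_p=(\langle x\rangle_p-r_p)/p.$$
By (1), $u_p$ is an integer in $[0,n)$, so it fits its register. Constraints (2) hold, as does (3) for $r=r_p$. For any other $r$, the right side of (3) is at least $2np$. The left side is smaller, because both $\langle x\rangle_p$ and $pu_p+r$ lie in $[0,2np)$.

Finally, $\sum_p(M/p)v_p$ lies in $[0,kM)$ and is congruent to $x^2$ modulo $M$. Hence some integer $q\in[0,k)$ gives $Y=x^2$. By (5), constraint (4) holds as well. ∎

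**Theorem 1.** *Fix an integer $t\ge1$. For all sufficiently large $n$, there is a parametric cost 0–1 program with*
$$\left(3+\frac2t+o(1)\right)n$$
*variables, $O(n^{t+1})$ linear inequalities, and exactly $2^n-1$ breakpoints. The constraint data are integers of absolute value $O(n^{t+2})$, and the cost data are integers of $O(n)$ bits. The program can be constructed in time polynomial in $n$.*

**Proof.** Take $Q(n,b)$ with $b=t\lceil\log n\rceil+2$. Lemmas 1 and 3 give the number of breakpoints. Since $k=(2+o(1))n/b$, the number of variables is
$$n+\lceil\log k\rceil+k\bigl(b+1+\lceil\log n\rceil\bigr)=\left(3+\frac2t+o(1)\right)n .$$
We have $2^b=O(n^t)$. There are at most $k2^{b+2}+2=O(n^{t+1})$ inequalities, and their data have absolute value $O((nb+k^2)2^b)=O(n^{t+2})$. The cost data have $O(n)$ bits because $M<2^{bk}=2^{O(n)}$. All the primes are polynomially bounded, so the primes and the code words can be listed in polynomial time. ∎

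For a given $\varepsilon>0$, a sufficiently large fixed $t$ yields programs of polynomial size with $d$ variables and at least $2^{(1/3-\varepsilon)d}$ breakpoints, for all large $d$. Unused variables can be added to reach exactly $d$.

## 3. Knapsack problems

Equations can be merged into one constraint without adding variables. Inequalities would first need slack variables, and $Q(n,b)$ has too many inequalities for this to be economical. We therefore replace the tables in (2) and (3) by smaller copies of the squaring problem.

**Definition.** A *squaring system of width $n$* is a system of linear constraints with integer data in 0–1 variables. Its variables include an input register $x$ of length $n$ and a disjoint output register $y$ of length $2n$. The pairs $(x,y)$ attained by its solutions must be exactly $(x,x^2)$ for $x=0,1,\dots,2^n-1$.

For every $n$ there is such a system consisting of equations in $n(n+2)$ variables:
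$$x_i+x_j=2z_{ij}+z'_{ij}\quad(i<j),\qquad y=\sum_i4^ix_i+\sum_{i<j}2^{i+j+1}z_{ij}. \tag{6}$$
Indeed, the first equations are always solvable and force $z_{ij}=x_ix_j$. We use (6) only for bounded widths.

Fix an integer $N\ge8$ so large that, for every $n\ge N$, Lemma 2 applies with $b=\lceil\log n\rceil+2$ and
$$b\le n/2,\qquad kb\le2n(1+2/b). \tag{7}$$
Such an $N$ exists because $kb\le2n+2n/(b-1)+b+2$ and $b^2=o(n)$.

**Lemma 4.** *Let $n\ge N$ and $b=\lceil\log n\rceil+2$. Suppose there is a squaring system of width $b$ with $\mu b$ variables. Then disjoint copies of it, together with new variables and new equations, form a squaring system of width $n$ with $\mu' n$ variables, where*
$$\mu'+7\le2(1+2/b)(\mu+7). \tag{8}$$

**Proof.** Choose $k$ primes as in Lemma 2. Introduce registers $x$ and $y$ of lengths $n$ and $2n$. For each chosen prime $p$, take a separate copy of the given system, with input $x^{(p)}$ and output $y^{(p)}$. Add two carry registers $u_p,u'_p$ of length $b$, and impose
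$$\langle x\rangle_p-x^{(p)}=p\,u_p, \tag{9}$$
$$\langle y\rangle_p-\langle y^{(p)}\rangle_p=p\,(u'_p-2b). \tag{10}$$

In any solution,
$$y\equiv y^{(p)}=(x^{(p)})^2\equiv x^2\pmod p$$
for each chosen $p$. Both $y$ and $x^2$ lie in $[0,4^n)$, and the product of the primes exceeds $4^n$. Hence $y=x^2$.

Conversely, given $x$, put $y=x^2$ and $x^{(p)}=x\bmod p$, and extend each $x^{(p)}$ to a solution of its copy. The left sides of (9) and (10) are then divisible by $p$. By (1), the resulting integers $u_p,u'_p$ satisfy
$$0\le u_p<n,\qquad 0<u'_p<2n+2b\le4n\le2^b.$$
They therefore fit their registers, and the new system is a squaring system.

It has $3n+kb(\mu+2)$ variables. By (7),
$$\mu'+7\le10+2(1+2/b)(\mu+2)\le2(1+2/b)(\mu+7).$$
This proves (8). ∎

**Theorem 2.** *For every $n\ge1$, there is a squaring system of width $n$ consisting of equations in $O(n\,2^{\log^* n})$ variables. It can be constructed in time polynomial in $n$. With the objective $y-\lambda x$, it is an equality-constrained 0–1 program with exactly $2^n-1$ breakpoints.*

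**Proof.** Put $m_0=n$ and $m_{i+1}=\lceil\log m_i\rceil+2$, and stop at the first index $h$ with $m_h<N$. Start from (6) at width $m_h$, where $\mu=m_h+2\le N+1$, and apply Lemma 4 successively $h$ times.

By (7), $m_{i+1}\le m_i/2$ for $i<h$. Also $m_h\ge2$ if $h\ge1$. Thus $\sum_{i=1}^h1/m_i\le1$, and
$$\prod_{i=1}^h(1+2/m_i)\le e^2 .$$
By (8), the final system has at most $e^2(N+8)\,2^h n$ variables.

To bound $h$, we show by induction that
$$m_i\le\log^{(i)}n+4\qquad(0\le i\le h). \tag{11}$$
This is clear for $i=0$. If it holds for some $i<h$, then $m_i\ge8$ implies $\log^{(i)}n\ge4$, and so
$$m_{i+1}\le\log\bigl(2\log^{(i)}n\bigr)+3=\log^{(i+1)}n+4.$$
In particular $\log^{(i)}n>1$ for every $i<h$, which gives $h\le\log^* n$.

The system has no more equations than variables, and all the primes used are $O(n)$. It can therefore be written down in polynomial time. The last assertion follows from Lemma 1. ∎

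Stopping the recursion early gives a linear number of variables together with an almost linear number of constraints.

**Corollary 1.** *For every fixed $j\ge1$ and all sufficiently large $n$, there is a parametric cost 0–1 program with $O(n)$ variables, $O(n\log^{(j)}n)$ linear constraints, and exactly $2^n-1$ breakpoints.*

**Proof.** For large $n$, the widths $m_0,\dots,m_j$ above are all at least $N$. At width $m=m_{j+1}$, use only the $3m$ input and output variables. For each $r=0,\dots,2^m-1$, with binary word $\gamma$, impose
$$|y-r^2|\le4^m\delta_\gamma(x).$$
These inequalities form a squaring system. Applying Lemma 4 a total of $j+1$ times gives a system of width $n$ with $O(n)$ variables. It has $O(n)$ equations and $O(n)$ copies of the initial system. By (11), each copy has $2^{m+1}=O(\log^{(j)}n)$ inequalities. Now apply Lemma 1. ∎

We now turn the system of Theorem 2 into a knapsack problem without adding variables.

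**Theorem 3.** *For every $n\ge1$, there is a parametric knapsack problem*
$$\max\{(c+\lambda c^*)z:\ wz\le W,\ z\in\{0,1\}^d\},\qquad\lambda\ge0,$$
*with $d=O(n\,2^{\log^* n})$ items and exactly $2^n-1$ breakpoints. The capacity $W$ and all entries of $w,c,c^*$ are positive integers of $O(d)$ bits. The problem can be constructed in time polynomial in $n$.*

**Proof.** Write the system of Theorem 2 as $A_iz=\beta_i$ for $i=1,\dots,s$, and put
$$R_i=1+|\beta_i|+\sum_j|A_{ij}|,\qquad P_1=1,\qquad P_{i+1}=P_iR_i .$$
If integers $g_i$ satisfy $|g_i|<R_i$ and $\sum_iP_ig_i=0$, then they all vanish. Otherwise the first nonzero $g_i$ would be divisible by $R_i$.

Taking $g_i=A_iz-\beta_i$ shows that the single equation
$$\sum_iP_iA_iz=\sum_iP_i\beta_i \tag{12}$$
has the same 0–1 solutions as the system. Every variable has a nonzero coefficient in some equation of type (6), (9) or (10). Taking $g_i=A_{ij}$ therefore shows that no coefficient in (12) is zero.

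Replace each variable that has a negative coefficient by its complement, and call the resulting vector $z$ again. Equation (12) becomes $wz=W$ with positive integer weights. It has at least two solutions, so $W>0$. In the new variables, the input and output are affine forms
$$x=\xi_0+\xi z,\qquad y=\eta_0+\eta z,\qquad\text{where}\qquad\sum_{j=1}^d|\xi_j|<2^n,\quad\sum_{j=1}^d|\eta_j|<4^n .$$
Define
$$c=4^nw-\eta,\qquad c^*=2^nw+\xi .$$
All entries of these vectors are positive.

Let $z,z'$ be 0–1 vectors with $wz=W$ and $wz'\le W-1$. Then
$$c(z-z')\ge4^n-\sum_{j=1}^d|\eta_j|>0,\qquad c^*(z-z')\ge2^n-\sum_{j=1}^d|\xi_j|>0 .$$
Hence, for $\lambda\ge0$, every optimal solution fills the knapsack exactly. For a solution that does so, the objective equals
$$(4^n+2^n\lambda)W+\eta_0-\lambda\xi_0-(y-\lambda x).$$
On $\lambda\ge0$, the optimal value is thus an affine function minus the curve $f$ of Lemma 1. All $2^n-1$ breakpoints of $f$ are positive, so the optimal value has exactly these breakpoints.

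It remains to bound the data. A pair of equations (9), (10) contributes $O(b)$ to $\sum_i\log R_i$. We charge this to its $2b$ carry variables, which belong to no other pair. Each copy of (6) has bounded width and contributes $O(1)$. Hence $\log P_{s+1}=O(d)$. Since $n\le d$, all the data have $O(d)$ bits. Every step of the construction takes polynomial time. ∎

**Corollary 2.** *There is a constant $\alpha>0$ such that, for every sufficiently large $d$, some parametric knapsack problem with $d$ items and positive integer data has at least*
$$2^{\alpha d/2^{\log^* d}}$$
*breakpoints.*

**Proof.** Choose $C\ge1$ so that Theorem 3 uses at most $Cn2^{\log^* n}$ items, and put $n=\lfloor d/(C2^{\log^* d})\rfloor$. Since $n\le d$, the resulting problem has at most $d$ items. Add items of weight $W+1$ until there are exactly $d$; they can never be chosen. For large $d$, the number $2^n-1$ satisfies the stated bound with $\alpha=1/(2C)$. ∎

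## Conclusions

The square root in the exponents of Carstensen's 0–1 and knapsack bounds is not inherent in those problems. The following questions are not settled here.

(1) Can a knapsack problem with $d$ items have $2^{\Omega(d)}$ breakpoints? A squaring system of width $n$ consisting of equations in $O(n)$ variables would suffice. Our recursion loses a factor of two at each level, because a square has twice as many digits as its root.

(2) What is the best exponential rate for general 0–1 programs? A subset in convex position of a planar sum $P+Q$ has $O(|P|^{2/3}|Q|^{2/3}+|P|+|Q|)$ points [3]. Splitting the variables into two halves therefore bounds the number of breakpoints by $O(2^{2d/3})$. By Theorem 1, the rate lies between $2^{1/3}$ and $2^{2/3}$ even for families of polynomial size.

(3) Can the cut problem of [1], in which costs of both signs are allowed, have a number of breakpoints exponential in the number of arcs? Our constructions depend on long equations, and do not give sparse cut problems.
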